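\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Vc}{\mathbb{V}_{\Omega^c}}
\newcommand{\cf}{\mathfrak{f}}
\newcommand{\cR}{\mathfrak{R}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Local uniqueness in matrix completion:\\ A linear-algebraic proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider completion of a low-rank matrix from a fixed set of entries. Shapiro, Xie and Zhang proved that a completion satisfying their \emph{well-posedness condition} is locally unique. We prove this theorem in a few lines from the definitions. The proof compares two homogeneous linear systems, and its only analytic step is that a nonzero determinant stays nonzero under a small perturbation. It uses no manifolds, limits of secants or norm estimates. The same linear system, together with the contraction principle, gives the converse at regular points without the Constant Rank Theorem. We also recover the generic lower bound on the minimal rank, and work out two small examples.
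\end{abstract}

\section{Introduction}

Matrix completion asks for a matrix of low rank with some prescribed entries. When the positions of these entries are random, recovery can be guaranteed with high probability (e.g., \cite{CR}). When the positions are fixed, a basic question is whether a given completion is the only one of its rank, at least locally.

Singer and Cucuringu \cite{SC} proposed a Jacobian test for this question, by analogy with the rigidity theorem of Asimow and Roth \cite{AR}. Kir\'aly, Theran and Tomioka \cite{KTT} established such a test for generic matrices, using the Constant Rank Theorem and a semialgebraic Sard theorem. Shapiro, Xie and Zhang \cite{SXZ} treated an arbitrary completion $\bar Y$ of rank $r$. They call $\bar Y$ well-posed if no nonzero matrix tangent at $\bar Y$ to the set of rank $r$ matrices vanishes at all observed positions. Their main theorem \cite[Theorem III.2]{SXZ} says that a well-posed completion is locally unique. They also showed that, for a given pattern and rank, the condition holds either almost everywhere or nowhere (see also \cite{SXZ2}).

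The existing direct proofs show that the difference of two nearby completions is \emph{approximately} tangent at $\bar Y$. In \cite{SXZ} one takes a convergent subsequence of normalized differences. That step is short, but it rests on the quoted facts that the rank $r$ matrices form an embedded manifold and that its tangent space has the stated form. Alternatively, one can bound the normal component of the difference by a multiple of its squared norm, and compare this with a linear lower bound. The quadratic bound comes from a Schur complement or from perturbation of singular subspaces \cite[Lemma 4.1]{WCCL}, and it has the merit of giving an explicit radius.

In this paper we remove the approximation step. The difference $X$ of two nearby completions satisfies \emph{exactly} a homogeneous linear system $XG=UB$ in the unknowns $(X,B)$. Here the columns of $G$ span the kernel of $\bar Y$, and $U$ consists of $r$ columns of the second completion. Well-posedness says that the system has only the zero solution when $U$ is taken from $\bar Y$ itself. The same then holds for all nearby $U$, so $X=0$. This is the whole argument. We also prove the three companion results \cite[Theorems III.1, III.3, III.4]{SXZ}. The theorems are those of \cite{SXZ}, and no result of that paper is used in proving them.

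The closest earlier idea is the averaging technique of rigidity theory (see, e.g., Connelly and Whiteley \cite{CW}): the difference of two frameworks with equal bar lengths is an infinitesimal flex of their average. To apply it to matrices one has to choose nearby factorizations $VW^\top$ of both completions and discard an $r^2$-dimensional space of trivial flexes. Our argument is a one-sided variant that needs neither step. Writing a rank constraint as a bilinear system is also standard, for instance in alternating minimization and in the work of Kipnis and Shamir \cite{KS}.

Section \ref{sec:setup} fixes the setting, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives examples. Section \ref{sec:concl} is a brief conclusion. The Appendix contains the proofs.

We write $[A\ \ B]$ for two matrices placed side by side, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean (Frobenius) norm. Matrices with no rows or no columns are allowed, so extreme values of the rank need no separate treatment.

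\section{Matrix completion and problem set-up}
\label{sec:setup}

\subsection{Definitions}

Let $\Omega\subset\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ be the set of observed positions, $m=|\Omega|$, and let $\Omega^c$ be its complement. The data are real numbers $M_{ij}$, $(i,j)\in\Omega$. A \emph{completion} is a matrix $Y\in\R^{n_1\times n_2}$ with $Y_{ij}=M_{ij}$ on $\Omega$. If $\bar Y$ is one completion, the others are $\bar Y+X$ with $X$ in
\[
\Vc:=\{X\in\R^{n_1\times n_2}: X_{ij}=0,\ (i,j)\in\Omega\}.
\]
When no data are specified, a matrix is regarded as a completion of its own entries on $\Omega$. ``Almost every'' refers to Lebesgue measure.

Let $\M_r$ be the set of $n_1\times n_2$ matrices of rank $r$. For $Y\in\M_r$, take full rank matrices $F\in\R^{(n_1-r)\times n_1}$ and $G\in\R^{n_2\times(n_2-r)}$ with $FY=0$ and $YG=0$. These are called left and right side \emph{complements} of $Y$. As in \cite{SXZ}, the tangent space at $Y$ is
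\begin{equation}\label{eq:T}
\T(Y):=\{H\in\R^{n_1\times n_2}: FHG=0\}.
\end{equation}
It consists of the matrices that map the kernel of $Y$ into the column space of $Y$, so it does not depend on the choice of $F$ and $G$. We never use its geometric meaning.

\subsection{Minimum Rank Matrix Completion (MRMC)}

The MRMC problem is to find a completion of least rank. We denote that rank by $r^*$.

\begin{definition}[Local uniqueness]
A completion $\bar Y\in\M_r$ is \emph{locally unique} if every other completion in some neighborhood of $\bar Y$ has rank greater than $r$.
\end{definition}

\begin{definition}[Well-posedness condition \cite{SXZ}]
A completion $\bar Y\in\M_r$ is \emph{well-posed} if
\begin{equation}\label{eq:wp}
\Vc\cap\T(\bar Y)=\{0\}.
\end{equation}
\end{definition}

\section{Main theoretical results}
\label{sec:main}

We first treat a single completion, with no genericity assumption, and then turn to generic matrices and generic data.

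\subsection{Local uniqueness of solutions}

Fix $\bar Y\in\M_r$ with complements $F$ and $G$. Choose $K\in\R^{n_2\times r}$ so that $[K\ \ G]$ is nonsingular, and put $\bar U:=\bar YK$. Since $\bar YG=0$, every matrix $X$ satisfies
\begin{equation}\label{eq:key}
(\bar Y+X)\,[K\ \ G]=[\,\bar U+XK\ \ \ XG\,].
\end{equation}
Taking $X=0$ shows that $\bar U$ has rank $r$. For each $U\in\R^{n_1\times r}$ define the linear map
\begin{equation}\label{eq:L}
L_U(X,B):=XG-UB
\end{equation}
on the pairs $(X,B)\in\Vc\times\R^{r\times(n_2-r)}$. These two formulas are all the preparation that the main theorem needs.

\begin{theorem}[Well-posedness implies local uniqueness]
\label{th:main}
Every well-posed completion $\bar Y\in\M_r$ is locally unique.
\end{theorem}

\begin{remark}\label{rem:cols}
The proof needs only $XK$ to be small. We may let $K$ select any $r$ linearly independent columns of $\bar Y$. Thus another completion of rank at most $r$ cannot be close to $\bar Y$ in those $r$ columns, whatever its remaining columns are.
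\end{remark}

\subsection{Verifiable form of the condition}

Let $f_i$ be the $i$-th column of $F$ and $g_j$ the $j$-th row of $G$.

\begin{theorem}[Test for well-posedness]
\label{th:test}
For any choice of the complements, $\bar Y$ is well-posed exactly when the family $g_j^\top\otimes f_i$, $(i,j)\in\Omega^c$, is linearly independent.
\end{theorem}

\subsection{Generic nature of the condition}

Let $\mathcal P$ be the open set of pairs $(V,W)\in\R^{n_1\times r}\times\R^{n_2\times r}$ in which both matrices have rank $r$. The products $Y=VW^\top$ range over $\M_r$, and
\begin{equation}\label{eq:T2}
\begin{gathered}
\T(Y)=\{AW^\top+VC^\top: A\in\R^{n_1\times r},\ C\in\R^{n_2\times r}\},\\
\dim\T(Y)=r(n_1+n_2-r).
\end{gathered}
\end{equation}
Indeed, after changes of bases in $\R^{n_1}$ and $\R^{n_2}$, each of $V$ and $W$ consists of the first $r$ columns of an identity matrix. Then \eqref{eq:T} and \eqref{eq:T2} both describe the matrices whose lower right $(n_1-r)\times(n_2-r)$ block is zero.

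Let $\Delta(V,W)$ be the Jacobian matrix of the mapping $(V,W,X)\mapsto VW^\top+X$ on $\mathcal P\times\Vc$. It does not depend on $X$. Following \cite{SXZ}, its maximal rank $\varrho$ is the \emph{characteristic rank}, and the pairs at which this rank is attained are \emph{regular}. Put
\[
\cf:=r(n_1+n_2-r)+n_1n_2-m .
\]

\begin{theorem}[Genericity and converse]
\label{th:gen}
For every $\Omega$ and $r\le\min\{n_1,n_2\}$:
\begin{itemize}
\item[(i)] The nonregular pairs have measure zero in $\mathcal P$.
\item[(ii)] The regular pairs form an open set.
\item[(iii)] If $(V,W)$ is regular, then $VW^\top$ is well-posed exactly when $\varrho=\cf$.
\item[(iv)] If $(V,W)$ is regular and $k:=\cf-\varrho>0$, then $\bar Y=VW^\top$ is not locally unique. More precisely, there is a continuous one-to-one map $s\mapsto X_s\in\Vc$, defined on a ball about $0\in\R^k$, with $X_0=0$ and $\bar Y+X_s\in\M_r$. Every rank $r$ completion close enough to $\bar Y$ has this form.
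\end{itemize}
\end{theorem}

\begin{remark}\label{rem:iv}
Read literally, part (iv) of \cite[Theorem III.4]{SXZ} says that \emph{every} rank $r$ matrix near $\bar Y$ lies in $\bar Y+\Vc$. This is a slip of wording, as Section \ref{sec:ex2} shows. What is proved and used there is that the rank $r$ completions near $\bar Y$ form a set of positive dimension. Part (iv) above gives this, with the exact dimension.
\end{remark}

\begin{remark}
The instability described in \cite[Remark III.1]{SXZ} can be read off from \eqref{eq:T2}. Suppose $\bar Y=VW^\top$ and $H=AW^\top+VC^\top$ is a nonzero element of $\Vc$. For small $t$ the matrix $(V+tA)(W+tC)^\top=\bar Y+tH+t^2AC^\top$ has rank $r$. Its distance from $\bar Y$ is of order $|t|$, while its observed entries change by only $O(t^2)$.
\end{remark}

\subsection{Rank reducibility}

The function $t\mapsto t(n_1+n_2-t)$ is strictly increasing on $[0,(n_1+n_2)/2]$ and takes the value $m$ at
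\[
\cR:=(n_1+n_2)/2-\sqrt{(n_1+n_2)^2/4-m}.
\]
In \cite{SXZ} the next result is drawn from a transversality theorem. We deduce it from Theorem \ref{th:gen}, using derivations, which are the classical algebraic substitute for Sard's theorem.

\begin{theorem}[Generic bound on the rank]
\label{th:bound}
For almost every choice of the data, every completion has rank at least $\cR$, and the MRMC problem has infinitely many optimal solutions if $r^*>\cR$.
\end{theorem}

\section{Examples}
\label{sec:ex}

We run the proofs on the two $2\times2$ patterns considered in \cite{SXZ2}. Let $r=1$ and let all entries of $\bar Y$ equal one. With $K=(1,0)^\top$ and $G=(-1,1)^\top$ we have $\bar U=(1,1)^\top$ and
\[
L_U(X,b)=\begin{pmatrix}x_{12}-x_{11}-u_1b\\ x_{22}-x_{21}-u_2b\end{pmatrix}.
\]

\subsection{One missing entry}

If only the position $(2,2)$ is unobserved, the unknowns are $x_{22}$ and $b$, and $L_U$ is injective whenever $u_1\neq0$. Here $XK=0$ for every $X\in\Vc$. By Remark \ref{rem:cols}, $\bar Y$ is the only completion of rank one.

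\subsection{Observed diagonal}
\label{sec:ex2}

If $\Omega$ is the diagonal, the kernel of $L_U$ is the line $b=s$, $x_{12}=u_1s$, $x_{21}=-u_2s$. The fixed point equation $U=\bar U+XK$ from the proof of Theorem \ref{th:gen} gives $u_1=1$ and $u_2=1/(1+s)$. Hence
\[
\bar Y+X_s=\begin{pmatrix}1&1+s\\ 1/(1+s)&1\end{pmatrix}.
\]
Here $\cf=5$, and at the factors of $\bar Y$ the Jacobian has the largest possible rank $4$, so they form a regular pair. The nearby rank one matrices $(1+t)\bar Y$, $t\ne0$, are not completions. This justifies Remark \ref{rem:iv}.

\section{Conclusion}
\label{sec:concl}

Once $r$ independent columns are treated as coefficients, the rank constraint becomes a homogeneous linear system. If that system has only the zero solution at $\bar Y$, then $\bar Y$ is locally unique. At a regular point its solutions parametrize the nearby completions. The proof of Theorem \ref{th:main} uses only that $\Vc$ is a linear subspace, so it applies unchanged to arbitrary linear measurements.

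\begin{thebibliography}{10}

\bibitem{CR} E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, pp. 717--772, 2009.

\bibitem{SC} A.~Singer and M.~Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, pp. 1621--1641, 2010.

\bibitem{AR} L.~Asimow and B.~Roth, ``The rigidity of graphs,'' \emph{Trans. Amer. Math. Soc.}, vol. 245, pp. 279--289, 1978.

\bibitem{KTT} F.~J. Kir\'aly, L.~Theran, and R.~Tomioka, ``The algebraic combinatorial approach for low-rank matrix completion,'' \emph{J. Mach. Learn. Res.}, vol.~16, pp. 1391--1436, 2015.

\bibitem{SXZ} A.~Shapiro, Y.~Xie, and R.~Zhang, ``Matrix completion with deterministic pattern: A geometric perspective,'' \emph{IEEE Trans. Signal Process.}, vol.~67, pp. 1088--1103, 2019. Statements are cited from arXiv:1802.00047.

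\bibitem{SXZ2} A.~Shapiro, Y.~Xie, and R.~Zhang, ``On characteristic rank for matrix and tensor completion,'' arXiv:2009.01893, 2020.

\bibitem{WCCL} K.~Wei, J.-F. Cai, T.~F. Chan, and S.~Leung, ``Guarantees of Riemannian optimization for low rank matrix completion,'' arXiv:1603.06610, 2016.

\bibitem{CW} R.~Connelly and W.~Whiteley, ``Global rigidity: The effect of coning,'' \emph{Discrete Comput. Geom.}, vol.~43, pp. 717--735, 2010.

\bibitem{KS} A.~Kipnis and A.~Shamir, ``Cryptanalysis of the HFE public key cryptosystem by relinearization,'' in \emph{Advances in Cryptology, CRYPTO '99}, pp. 19--30, 1999.

\bibitem{Lang} S.~Lang, \emph{Algebra}, 3rd ed. Springer, 2002.

\end{thebibliography}

\appendix

\noindent{\bf Proof of Theorem \ref{th:main}.}
The map $L_{\bar U}$ is injective: if $XG=\bar UB$, then $FXG=F\bar YKB=0$, so $X=0$ by \eqref{eq:wp}, and then $B=0$ because $\bar U$ has rank $r$.

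A nonzero minor stays nonzero under a small perturbation. Hence, for all small $X\in\Vc$, the matrix $U:=\bar U+XK$ has rank $r$ and $L_U$ is injective.

If such an $X$ has $\rank(\bar Y+X)\le r$, then by \eqref{eq:key} the columns of $XG$ are combinations of the columns of $U$. That is, $L_U(X,B)=0$ for some $B$, and so $X=0$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th:test}.}
For $X\in\Vc$ we have $FXG=\sum_{(i,j)\in\Omega^c}X_{ij}f_ig_j$. So \eqref{eq:wp} says that these matrices $f_ig_j$ are linearly independent. Stacking the columns of $f_ig_j$, as in \cite{SXZ}, gives $g_j^\top\otimes f_i$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th:gen}.}
(i), (ii). This is the usual argument, also used in \cite{SXZ}. The sum of the squares of the $\varrho\times\varrho$ minors of $\Delta$ is a nonzero polynomial in $(V,W)$. Its zeros in $\mathcal P$ are the nonregular pairs, and the zero set of a nonzero polynomial is closed and has measure zero.

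(iii). The differential of $VW^\top+X$ is the linear map $(A,C,X')\mapsto AW^\top+VC^\top+X'$. By \eqref{eq:T2} its image is $\T(Y)+\Vc$, where $Y=VW^\top$. Therefore
\begin{equation}\label{eq:rk}
\rank\Delta(V,W)=\cf-\dim\big(\Vc\cap\T(Y)\big).
\end{equation}
So $\dim(\Vc\cap\T(Y))\ge k:=\cf-\varrho$ for every $Y\in\M_r$, with equality exactly when $(V,W)$ is regular. This gives (iii).

(iv). By \eqref{eq:key}, we need solutions of $L_U(X,B)=0$ that also satisfy $U=\bar U+XK$. We solve these two equations in turn.

For $U$ of rank $r$, put $Y_U:=[U\ \ 0]\,[K\ \ G]^{-1}$. This matrix has the column space of $U$ and the kernel of $\bar Y$. Thus $X\in\T(Y_U)$ exactly when $XG=UB$ for some $B$, and this $B$ is unique. Hence
\[
\dim\ker L_U=\dim\big(\Vc\cap\T(Y_U)\big)\ge k,
\]
with equality at $\bar U$, since $Y_{\bar U}=\bar Y$. So $\rank L_U\le\rank L_{\bar U}$.

Choose a largest nonsingular submatrix of the matrix of $L_{\bar U}$. Let $\mathcal U$ be a closed ball about $\bar U$, of radius $\varepsilon>0$, on which $U$ has rank $r$ and this submatrix stays nonsingular. For $U\in\mathcal U$, the rank inequality shows that the chosen equations of the system $L_U(X,B)=0$ imply the others. Cramer's rule solves them in terms of the $k$ unknowns outside the submatrix, which we collect in $s\in\R^k$. The solution $(X(U,s),B(U,s))$ is linear in $s$ and rational in $U$, with no poles on $\mathcal U$.

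Put $\Phi_s(U):=\bar U+X(U,s)K$. By smoothness on the compact ball $\mathcal U$, there is $c>0$ such that for all $s$ and all $U,U'\in\mathcal U$,
\begin{align*}
\|\Phi_s(U)-\bar U\|&\le c\|s\|,\\
\|\Phi_s(U)-\Phi_s(U')\|&\le c\|s\|\,\|U-U'\|.
\end{align*}
For $c\|s\|\le\min\{\varepsilon,1/2\}$ the map $\Phi_s$ is a contraction of $\mathcal U$, so it has a unique fixed point $U_s$. With $X_s:=X(U_s,s)$ and $B_s:=B(U_s,s)$, identity \eqref{eq:key} reads
\[
(\bar Y+X_s)\,[K\ \ G]=[\,U_s\ \ \ U_sB_s\,].
\]
Hence $\bar Y+X_s$ has rank $r$, and clearly $X_0=0$.

The two bounds and linearity in $s$ give $\|U_s-U_{s'}\|\le\frac12\|U_s-U_{s'}\|+c\|s-s'\|$, so $s\mapsto X_s$ is continuous. It is one-to-one, because $X_s$ determines $U_s$ and then $B_s$, and $s$ is a list of entries of $(X_s,B_s)$.

Finally, let $X\in\Vc$ be small with $\bar Y+X\in\M_r$. Then $U:=\bar U+XK$ lies in $\mathcal U$, and by \eqref{eq:key} we have $XG=UB$, where $B=(U^\top U)^{-1}U^\top XG$ is small. So $X=X(U,s)$ for a small $s$, and $U=\Phi_s(U)$. Hence $X=X_s$. \hfill$\square$

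\medskip
\noindent{\bf Proof of Theorem \ref{th:bound}.}
A derivation of a field is an additive map $D$ of the field to itself with $D(ab)=(Da)b+a(Db)$. In characteristic zero, every derivation extends to every finitely generated extension field \cite[Ch.~VIII, \S5]{Lang}. Explicitly, on adjoining an element $a$, put $Da=0$ if $a$ is transcendental, and $Da=-p^D(a)/p'(a)$ if $a$ has minimal polynomial $p$. Here $p^D$ is obtained by applying $D$ to the coefficients of $p$.

There are only countably many polynomials with rational coefficients. So, for almost every choice of the data, the $M_{ij}$ are algebraically independent over $\mathbb Q$. Fix such data and a completion $Y=VW^\top$ of any rank $r$, with $(V,W)\in\mathcal P$. For $(i,j)\in\Omega$, extend $\partial/\partial M_{ij}$ from the field generated by the data to a derivation $D$ of the field generated by the entries of $V$ and $W$. Applying $D$ entrywise gives
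\[
DY=(DV)W^\top+V(DW)^\top\in\T(Y).
\]
This matrix equals one at $(i,j)$ and zero on the rest of $\Omega$. Hence $\T(Y)+\Vc=\R^{n_1\times n_2}$. So $\Delta(V,W)$ has the largest possible rank $n_1n_2$, the pair $(V,W)$ is regular, and
\[
r(n_1+n_2-r)-m=\cf-\varrho\ge0
\]
by \eqref{eq:rk}. This says that $r\ge\cR$. If $r=r^*>\cR$, then $\cf-\varrho>0$, and Theorem \ref{th:gen}(iv) gives infinitely many completions of rank $r^*$. \hfill$\square$

\end{document}
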